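# The Width of Containment Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when two regular sets of cases are classified correctly by some containment decision list, and how long the words in such a list must be. Existence is decidable in polynomial time. For automata with $n$ states, words of length $O(n^3)$ suffice, and this order is optimal. The least possible length can be approximated in polynomial time within every factor above 2. Approximating it within any factor below 2 is EXPTIME-hard, and hence impossible in polynomial time.

## 1 Introduction

The purpose of this paper is to study the **width** of containment decision lists, i.e. the length of the longest word that a list tests for. *Jantke* [Jan93] chose these lists as a domain for case-based learning because their nodes are labelled words, just like the cases given to a learner. A list becomes a case base when its nodes are stored with decreasing weights. Its width is then the length of the longest case that has to be kept.

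The argument against operationally incremental learning in [Jan93] uses an infinite regular family of cases, the words $ba^mb$. That paper also observes that lists accept only regular languages, and it closes by suggesting that some cases should serve as prototypes for others. These remarks lead to a question that precedes any choice of learning strategy.

> *Given regular sets of positive and negative cases, is some list consistent with all of them? If so, how long must its cases be?*

We have not found this question in the literature. For sets given by nondeterministic automata with at most $n$ states, we obtain the following answers.

- If a consistent list exists, then there is one of width $O(n^3)$. The exponent is optimal (Theorems 1 and 2).
- Existence is decidable in polynomial time. So is the question whether the language of a deterministic automaton is accepted by a list (Theorem 3).
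- For every fixed $\varepsilon>0$, the least width can be approximated within the factor $2+\varepsilon$ in polynomial time (Theorem 4).
- Approximation within $2-\varepsilon$ is EXPTIME-hard, even for deterministic automata over two letters (Theorem 5).

Since $\mathrm P\ne\mathrm{EXPTIME}$, the threshold 2 rests on no unproved hypothesis.

The positive results come from one construction. An obstacle to lists of width $(2+\varepsilon)k$ can be unfolded into an obstacle to lists of width $k$ in which every piece of a word has to satisfy only a bounded number of conditions. Such pieces can be pumped, and they can be replaced by polynomially many **prototypes**. Below the factor 2, a single piece can be forced to satisfy arbitrarily many conditions, which is enough to verify a computation.

## 2 Consistency of Containment Decision Lists

This chapter fixes the notation, recalls the closest earlier work, and adapts a classical criterion to our setting.

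### 2.1 Lists and Their Width

Let $A$ be a finite alphabet. We write $u\preceq z$ if $u$ is a factor, i.e. a contiguous substring, of $z$. For $T\subseteq A^*$, let $F_k(T)$ be the set of factors of length $k$ of words in $T$.

A containment decision list is a sequence $[(w_1,d_1),\dots,(w_t,d_t)]$ of nodes with $w_i\in A^*$ and $d_i\in\{0,1\}$. It gives a word $z$ the label $d_i$ of the first node with $w_i\preceq z$. If there is no such node, the label is $1-d_t$. The empty list gives every word the label 0. A list accepts the words labelled 1, and $\mathcal{LDL}$ denotes the class of languages so accepted [Jan93].

**Definition 1**

A list is *consistent* with languages $L_0,L_1$ **if and only if** it gives every word of $L_d$ the label $d$, for $d=0,1$. We denote by $\operatorname{wd}(L_0,L_1)$ the least $k\ge1$ such that some consistent list has $|w_i|\le k$ for all $i$. If no list is consistent, the value is $\infty$.

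A *$\rho$-approximation algorithm* returns a value between $\operatorname{wd}(L_0,L_1)$ and $\rho\cdot\operatorname{wd}(L_0,L_1)$.

Throughout, $L_0$ and $L_1$ are given by nondeterministic finite automata with at most $n$ states each. These may have several initial states, and they have no empty transitions. Disjointness is necessary for consistency and can be tested in polynomial time, so we assume $L_0\cap L_1=\emptyset$.

### 2.2 Classical Results

*Rivest's* greedy algorithm [Riv87] decides consistency of decision lists with a finite sample over a finite set of tests; see also [EIM02]. Here the sample and the supply of tests are both infinite. Even when the width $k$ is given, there are exponentially many tests.

Every language in $\mathcal{LDL}$ is a Boolean combination of languages $A^*uA^*$. That larger class was characterized effectively by *Beauquier* and *Pin* [BP91]. It lies in turn within the locally testable languages, for which two related problems have been studied.

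- *Place, van Rooijen* and *Zeitoun* [PRZ14] showed that separability of regular languages by a locally testable language is in co-NEXPTIME, and is not in P unless $\mathrm P=\mathrm{NP}$. Their bound on the length of the factors is linear in the size of a recognizing monoid, which may be exponential in the number of states.
- *Kim* and *McNaughton* [KM91] showed that the least factor length for a single locally testable deterministic automaton is NP-hard to compute, but can be approximated in polynomial time within every factor above 1.

These results do not decide consistency of lists, as the example after Lemma 1 illustrates. For scattered subwords in place of factors, the corresponding separation problem is in P [CMM13, PRZ13]. The subword order is a well-quasi-order, however, and $\preceq$ is not.

Two ideas below are borrowed. Lemmas 1 and 2 are versions of Rivest's greedy argument. Inserting common loops into runs, as we do in Theorem 1, is also the method of [PRZ14].

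### 2.3 Ties

**Definition 2**

A pair $(T_0,T_1)$ is a *$k$-tie* **if and only if** each $T_d$ is a non-empty subset of $L_d$, all its words have length at least $k$, and
$$F_k(T_0)=F_k(T_1).\tag{1}$$

The two sides of a $k$-tie also have the same factors of every smaller length.

**Lemma 1**

For $k\ge1$, there is a $k$-tie if and only if $\operatorname{wd}(L_0,L_1)>k$.

Proof: Take a $k$-tie and a list of width at most $k$. The first node whose word occurs in the tie decides a word of $T_0$ and a word of $T_1$. If there is no such node, all words of the tie receive the default label. In both cases the list is inconsistent.

For the converse, build a list greedily. As long as some word $u$ with $|u|\le k$ occurs in a remaining word of $L_d$ and in no remaining word of $L_{1-d}$, append $(u,d)$ and delete all words containing $u$. No $u$ is used twice, so the process stops. If nothing remains, the list is consistent.

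Otherwise the two remainders have the same factors of length at most $k$. By disjointness, a remaining word of length at most $k$ is a proper factor of another remaining word. Hence some remaining word has length at least $k$, and the remaining words of length at least $k$ form a $k$-tie. ∎

For example, let $L_1$ consist of the words over $\{a,b,c\}$ that contain both $a$ and $b$, and let $L_0$ be its complement. For every $k$, the sets
$$T_0=\{ac^ka,\ bc^kb\},\qquad T_1=\{ac^kb,\ bc^ka\}$$
form a $k$-tie. Thus $L_1\notin\mathcal{LDL}$, although two containment tests determine it.

**Lemma 2**

Given the automata and a set $C\subseteq A^k$, one can decide whether there is a $k$-tie with $F_k(T_0)\subseteq C$, in time polynomial in $k$, $|C|$ and the size of the automata.

Proof: For $D\subseteq C$, let $L_d[D]$ consist of the words of $L_d$ of length at least $k$ whose factors of length $k$ all lie in $D$. It is accepted by a product automaton of polynomial size, whose second component stores the last at most $k$ letters and ranges over the prefixes of words in $D$.

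Start with $D=C$ and replace $D$ by $F_k(L_0[D])\cap F_k(L_1[D])$ until it is stable. The set only shrinks, and each round takes polynomial time. If the final $D$ is non-empty, then $(L_0[D],L_1[D])$ is a tie as required. Conversely, the factor set of any such tie is contained in $D$ in every round. ∎

## 3 Regular Sets of Cases

### 3.1 Unfolding a Tie

Fix integers $m,\delta\ge1$. We place words on intervals of $\mathbb Z$. *Cell* $j$ is the interval $\{j\delta+1,\dots,(j+1)\delta\}$. A *band* is a union of $m+1$ consecutive cells, and a *frame* is a union of $2m+1$ consecutive cells.

A *variable* is attached to one cell and has a value in $A^\delta$. A *line* $\lambda$ has a side $d_\lambda\in\{0,1\}$ and a finite interval $J_\lambda$, and it uses exactly one variable in each cell. Writing the values of these variables into their cells and reading the positions in $J_\lambda$ gives a word $w_\lambda$. A *couple* is a set of two lines of opposite sides.

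**Definition 3**

A non-empty, possibly infinite set of lines is an *$(m,\delta)$-scheme* **if and only if** the following conditions hold.

- **(S1)** Every line satisfies $w_\lambda\in L_{d_\lambda}$ and $|J_\lambda|\ge(2m+1)\delta$.
- **(S2)** For every line $\lambda$ and every band $U$ meeting $J_\lambda$, a couple $\pi(\lambda,U)$ is designated. Each $\mu\in\pi(\lambda,U)$ uses the same variables on $U$ as $\lambda$, and satisfies $J_\mu\supseteq J_\lambda\cap U$ and $\pi(\mu,U)=\pi(\lambda,U)$.
- **(S3)** Every variable is used by at most $r_m=(2m+2)^{m+2}$ lines.

The point of the definition is that $r_m$ depends neither on $\delta$ nor on the automata.

**Lemma 3**

If there is a $(2m+1)\delta$-tie, then there is an $(m,\delta)$-scheme.

Proof: Put $K=(2m+1)\delta$. Let $(T_0,T_1)$ be the tie and let $F=F_K(T_0)$.

*Tapes.* A *tape* is a map $y:\mathbb Z\to A\cup\{\text{blank}\}$ with three properties:

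- its non-blank positions form an interval of at least $K$ positions, called its support;
- all factors of length $K$ within the support belong to $F$;
- no letter can be added at a finite end of the support without creating a factor of length $K$ outside $F$.

Every word of the tie, placed on any interval, extends to a tape. One adds letters to the right as long as possible, perhaps forever, and then does the same to the left.

We need the following observation.

(∗) *Let $y$ be a tape, $I$ a frame meeting its support, and $d\in\{0,1\}$. There are a tape $y'$ agreeing with $y$ on $I$ and a finite interval $J$ containing all non-blank positions of $I$, such that $y'$ spells a word of $T_d$ on $J$.*

To see this, choose an interval $I^*$ of $K$ positions within the support of $y$ that contains the non-blank positions of $I$. The word on $I^*$ belongs to $F$, so it occurs in some word of $T_d$. Place that word on an interval $J\supseteq I^*$ so that it agrees with $y$ on $I^*$, and extend it to a tape $y'$. If $I$ reaches beyond the left end of the support of $y$, then $I^*$ begins at that end. No letter can precede the word on $I^*$, so $y'$ is blank to the left of $I^*$, as $y$ is. The right end is symmetric. This proves (∗).

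*The tree.* We build a tree in which each vertex has a frame $I$ and a couple of new lines. Each line $\lambda$ carries a tape $y_\lambda$ that spells a word of $T_{d_\lambda}$ on $J_\lambda$. The two tapes of a vertex agree on $I$, and both intervals $J_\lambda$ contain all non-blank positions of $I$. Applying (∗) for $d=0,1$ produces such a vertex from any tape and any frame meeting its support. Choose the root in this way.

A vertex with frame $I$ has one child for each of its lines $\lambda$ and each band $U\not\subseteq I$ that meets $J_\lambda$.

- If $U$ contains a cell to the left of $I$, the child is a *left child*. Its frame $I'$ has the same first cell as $U$.
- Otherwise it is a *right child*, and $I'$ has the same last cell as $U$.

The child is obtained by applying (∗) to $y_\lambda$ and $I'$.

The two lines of a vertex use common variables on its frame and separate variables elsewhere. The child belonging to $(\lambda,U)$ inherits the variables of $\lambda$ on $U$. All other variables are new. The value of a variable is the content of the tape on its cell, with blanks replaced by a fixed letter. This is well defined, because variables are shared only where tapes agree.

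Condition (S1) is immediate. Let $\pi(\lambda,U)$ be the couple of the vertex of $\lambda$ if $U$ lies in its frame, and the couple of the corresponding child otherwise. In either case $U$ lies in the frame of the chosen couple, and the positions in $J_\lambda\cap U$ are non-blank there. This gives (S2).

*Counting.* Number the cells of each frame $0,\dots,2m$. A variable inherited by a left child lies in a cell with number $t\le m$. No band through that cell reaches beyond the right end of the frame. The variable can therefore be passed on only to left children. Their frames begin further to the left, so the number of its cell strictly increases, while remaining at most $m$. Right children are symmetric.

Thus a variable survives for at most $m+1$ generations below the vertex that created it. Each vertex passes it to at most $2(m+1)$ children. The number of lines using it is at most
$$2\sum_{i=0}^{m+1}(2m+2)^i\le r_m .$$
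This is (S3). ∎

### 3.2 Cases of Cubic Length

Put $K_n=3(64^3n^3+2)$. We make no attempt to optimize the constant.

**Theorem 1**

If $\operatorname{wd}(L_0,L_1)$ is finite, then it is at most $K_n$.

Proof: By Lemma 1 it suffices to turn a $K_n$-tie into a $k$-tie for an arbitrary $k$. Lemma 3 gives a $(1,\delta)$-scheme with $\delta=64^3n^3+2$. Its bands consist of two cells, and $r_1=64$. Fix an accepting run on $w_\lambda$ for every line $\lambda$.

*Choosing cuts.* Consider a variable $x$ and the $\delta-1$ gaps between neighbouring positions of its cell. A line using $x$ *crosses* a gap if both neighbouring positions belong to its interval.

Let $\tau$ be a non-empty set of at most three lines using $x$. At every gap crossed by all of them, record the tuple of their states. Call such a gap *bad for $\tau$* if its tuple is recorded at no other gap. At most $n^3$ gaps are bad for $\tau$, and there are at most $64^3$ sets $\tau$. Hence some gap is bad for no $\tau$. Choose one and call it the *cut* of $x$.

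Let $\Lambda_x$ be the set of lines that use $x$ and cross its cut. For a non-empty $\tau\subseteq\Lambda_x$ with $|\tau|\le3$, the tuple at the cut recurs at another gap. Between the two gaps, all lines of $\tau$ read the same non-empty word. Taking a power of it, we fix a word $v_\tau$ with $|v_\tau|\ge k$ that labels a loop at the state of each line of $\tau$ at the cut. The dependence of $v_\tau$ on $x$ is suppressed.

*Chains.* Let $\lambda\in\Lambda_x$. A *$\lambda$-chain* is a non-empty sequence of subsets of $\Lambda_x$ of size at most three, such that each contains $\lambda$ and a line of the opposite side, and consecutive sets have a couple in common.

Any two sets $\tau,\tau'$ allowed in a $\lambda$-chain are joined by the $\lambda$-chain
$$\tau,\ \{\lambda,\mu,\mu'\},\ \tau',\tag{2}$$
where $\mu\in\tau$ and $\mu'\in\tau'$ are of the side opposite to $\lambda$.

Let $x$ be attached to cell $j$, and write $U_j$ for the band formed by cells $j$ and $j+1$. By (S2), the couples $\pi(\lambda,U_{j-1})$ and $\pi(\lambda,U_j)$ lie in $\Lambda_x$. A $\lambda$-chain is *admissible* if its first set contains $\pi(\lambda,U_{j-1})$ and its last set contains $\pi(\lambda,U_j)$. By (2), either requirement can be met by prolonging a given chain at the corresponding end.

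*The new tie.* An *inflation* of $\lambda$ is obtained from $w_\lambda$ by inserting a word $v_{\tau_1}\cdots v_{\tau_s}$ at each cut that $\lambda$ crosses, where $\tau_1,\dots,\tau_s$ is an admissible $\lambda$-chain. The choices at different cuts are independent.

Only loops are inserted, so every inflation belongs to $L_{d_\lambda}$. It has length at least $k$, because $J_\lambda$ contains a whole cell. Let $T'_d$ be the set of all inflations of lines of side $d$. Both sets are non-empty.

The cuts divide $w_\lambda$ into *pieces*. Since all $|v_\tau|\ge k$, a factor of length $k$ of an inflation of $\lambda$ lies in a word of one of the following three kinds. We show that each of them occurs on both sides.

1. *A word $v_\tau v_{\tau'}$, where $\tau,\tau'$ are consecutive in a chain.* These sets share a couple. For each line $\mu$ of that couple, $\tau,\tau'$ is a $\mu$-chain and can be prolonged to an admissible one. So the word occurs in an inflation of $\mu$.

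2. *A word $v_\tau zv_{\tau'}$, where $z$ is the piece between the cuts in cells $j$ and $j+1$.* Both $\tau$ and $\tau'$ contain $\pi(\lambda,U_j)$. By (S2), each line $\mu$ of this couple crosses the same two cuts, has the same piece $z$ between them, and satisfies $\pi(\mu,U_j)=\pi(\lambda,U_j)$. Hence $\tau$ ends an admissible $\mu$-chain at the first cut, and $\tau'$ begins one at the second. So the word occurs in an inflation of $\mu$.

3. *A word $v_\tau z$ with $z$ the last piece, or $zv_\tau$ with $z$ the first piece.* By symmetry consider the last piece, following the cut in cell $j$. It lies in $U_j$. For each $\mu\in\pi(\lambda,U_j)$, it is a prefix of the piece of $\mu$ following that cut. As in the second case, $\tau$ ends an admissible $\mu$-chain.

Thus $(T'_0,T'_1)$ is a $k$-tie. ∎

The three runs that occur in this proof cannot be reduced to two.

**Theorem 2**

For every odd $s\ge3$ there are automata with at most $2s+5$ states over five letters such that
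$$\operatorname{wd}(L_0,L_1)=s(s+1)(s+2)+1 .$$

Proof: The numbers $n_i=s+i-1$, for $i=1,2,3$, are pairwise coprime. Let $N$ be their product. Let $R_i$ consist of the words over $\{1,2,3\}$ in which some residue class of positions modulo $n_i$ is free of the letter $i$. This language is closed under factors. It is accepted by a cycle of $n_i$ states, all initial and final. With two further letters, put
$$L_1={\vdash}R_1{\dashv},\qquad L_0={\vdash}R_2\ \cup\ R_3{\dashv}.$$
These languages are disjoint and have automata of the stated size.

Form a word $z$ of length $N-1$ by writing at each position $t=1,\dots,N-1$ a letter $i$ with $n_i\nmid t$. Then $z\in R_1\cap R_2\cap R_3$. The sets $\{{\vdash}z,\ z{\dashv}\}$ and $\{{\vdash}z{\dashv}\}$ form an $N$-tie.

Suppose there is an $(N+1)$-tie. Slide a window of length $N+1$ along one of its words in $L_1$. Each window is a factor of a word in ${\vdash}R_2$ or of a word in $R_3{\dashv}$. The first window can only be of the former type, and the last only of the latter. So some window of the former type is immediately followed by one of the latter.

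Their overlap is a word of length $N$ in $R_1\cap R_2\cap R_3$. By the Chinese remainder theorem, one of its positions can carry none of the three letters. This is a contradiction, and Lemma 1 gives the claim. ∎

### 3.3 Prototypes

Theorem 1 still leaves exponentially many words that a list might use. We now show that polynomially many suffice to detect a tie, if we give up slightly more than half of its length.

**Lemma 4**

For every fixed $m$ there is an algorithm $\mathrm{Test}_m(\delta)$, running in time polynomial in $\delta$ and the size of the automata, such that
$$\text{if it answers yes, then }\operatorname{wd}(L_0,L_1)>m\delta+1;\tag{3}$$
$$\text{if it answers no, then }\operatorname{wd}(L_0,L_1)\le(2m+1)\delta.\tag{4}$$

Proof: A *constraint* consists of two states $p,q$ of one of the automata and two numbers $1\le i\le j\le\delta$. A word $a_1\cdots a_\delta$ satisfies it if $a_i\cdots a_j$ labels a path from $p$ to $q$. There are at most $2n^2\delta^2$ constraints.

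For every satisfiable set of at most $r_m$ constraints, compute one word of length $\delta$ satisfying all of them, and call it the *prototype* of the set. This is a reachability problem in a product of at most $r_m$ automata with a position counter. Since $m$ is fixed, all prototypes are found in polynomial time.

Put $k=m\delta+1$. Let $C$ be the set of factors of length $k$ of concatenations of $m+1$ prototypes. It has polynomial size. The algorithm applies Lemma 2 to $C$ and answers yes if it finds a $k$-tie. Then (3) follows from Lemma 1.

For (4), assume $\operatorname{wd}(L_0,L_1)>(2m+1)\delta$. By Lemmas 1 and 3 there is an $(m,\delta)$-scheme. Fix an accepting run for each line. The part of a run within one cell imposes one constraint on the variable used there. By (S3), each variable receives at most $r_m$ constraints, and its present value satisfies them.

Replace the value of every variable by the prototype of its constraints. The words of the lines remain accepted, and (S2) does not refer to values. So we still have a scheme.

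A factor of length $k$ of a word $w_\lambda$ lies within a band $U$, and therefore belongs to $C$. By (S2), it occurs in the words of both lines of $\pi(\lambda,U)$. Hence the words of the lines form a $k$-tie with factors in $C$, and the algorithm answers yes. ∎

**Theorem 3**

It is decidable in polynomial time whether some containment decision list is consistent with $L_0,L_1$. In particular, it is decidable in polynomial time whether the language of a deterministic automaton belongs to $\mathcal{LDL}$.

Proof: Run $\mathrm{Test}_1(K_n)$. If it answers no, the width is finite by (4). If it answers yes, the width is infinite by (3) and Theorem 1. For the second statement, take the given language as $L_1$ and its complement as $L_0$. ∎

**Theorem 4**

For every fixed $\varepsilon>0$, there is a polynomial-time $(2+\varepsilon)$-approximation algorithm for $\operatorname{wd}(L_0,L_1)$.

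Proof: By Theorem 3 we may assume that the width is finite. Fix an integer $m\ge4/\varepsilon$. Find the least $\delta$ for which $\mathrm{Test}_m(\delta)$ answers no. By (3) and Theorem 1, we have $\delta\le K_n$. By (4), the width is at most $(2m+1)\delta$.

If $\delta\le m$, the width is bounded by the constant $(2m+1)m$. Compute it exactly by Lemmas 1 and 2, using $C=A^k$ for each $k$ up to that constant.

If $\delta>m$, return $(2m+1)\delta$. Since $\mathrm{Test}_m(\delta-1)$ answered yes, the width exceeds $m(\delta-1)$. The ratio is therefore at most
$$\frac{(2m+1)\delta}{m(\delta-1)}\le\Bigl(2+\frac1m\Bigr)\Bigl(1+\frac1m\Bigr)\le2+\varepsilon .$$
∎

### 3.4 The Limit of Approximation

The loss of a factor 2 in Lemma 3 is inherent in the problem. The reason can be described informally. Place two counters at distance $K$, and require them to be equal in negative cases and to differ by one in positive cases. A window of length $K$ never sees both counters. A window slightly longer than $K/2$, however, sees either counter together with the middle. In a tie, any middle part must therefore occur with every counter value, and each value can select a different check on it.

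**Theorem 5**

For every fixed $\rho$ with $1\le\rho<2$, it is EXPTIME-hard to approximate $\operatorname{wd}(L_0,L_1)$ within the factor $\rho$. This holds even for deterministic automata over two letters for which the width is finite. Deciding whether $\operatorname{wd}(L_0,L_1)\le k$, with $k$ part of the input, is EXPTIME-complete.

Proof: Alternating polynomial space equals EXPTIME [CKS81]. Fix a one-tape alternating machine that decides an EXPTIME-complete problem in polynomial space. With the usual normalizations, every computation path halts, and every non-halting configuration $c$ is existential or universal and has two successors $\operatorname{succ}_0(c)$ and $\operatorname{succ}_1(c)$. On a given input there are an initial configuration $c_{\rm in}$ and a unique accepting halting configuration $c_{\rm acc}$.

We regard halting configurations as non-universal and as their own successors. A reachable configuration is *winning* if the machine accepts from it.

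Configurations are words of polynomial length $s\ge2$ over a fixed alphabet $\Gamma$, with the state attached to the scanned symbol. Their positions are numbered $0,\dots,s-1$. Symbol $i$ of $\operatorname{succ}_b(c)$ is determined by $b$ and the symbols of $c$ at distance at most one from $i$. Extend this local rule arbitrarily, so that $\operatorname{succ}_b$ is defined on all of $\Gamma^s$. Call a word of $\Gamma^s$ universal if it contains a universal state.

*The languages.* Fix $m\ge3$ with $\rho(m+2)\le2m-1$. Put $g=2m+1$ and $B=s+1$. A *header* is a new letter from $\mathbb Z_g\times\mathbb Z_s\times\mathbb Z_2$. A *block* is a header followed by a word of $\Gamma^s$, so it has length $B$.

A *protocol* is a concatenation of blocks
$$(j\bmod g,\ e_j,\ b_j)\,c_j\qquad(j=1,\dots,Rg+m)$$
for some $R\ge1$, where $c_j=c_{\rm in}$ for $j\le m$ and $c_j=c_{\rm acc}$ for $j\ge Rg$. We call $e_j$ the counter, $b_j$ the bit and $c_j$ the content of block $j$. The block is a *move* if $g\mid j$.

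For $j\ge2$, the expected content $\hat c_j$ is $\operatorname{succ}_{b_j}(c_{j-1})$ at a move, and $c_{j-1}$ otherwise. There is a *fault* at $j$ if $c_j\ne\hat c_j$.

Call $j$ *inner* if $m<j\le Rg$, that is, if blocks $j-m$ and $j+m$ both exist. Faults can occur only at inner indices. Every index $j$ with $g\mid j+m$ is also inner.

Let $L_d$ consist of the protocols that satisfy the following for every inner $j$:
$$e_{j+m}=e_{j-m}+d\pmod s,\tag{5}$$
$$c_j\text{ and }\hat c_j\text{ agree at position }e_{j-m},\tag{6}$$
$$\text{if }g\mid j+m\text{ and }c_j\text{ is universal, then }b_{j+m}=b_{j-m}+d\pmod 2.\tag{7}$$

A deterministic automaton for $L_d$ stores the last $2m$ headers, the position within the current block, and a bounded amount of further information. For (6), it already knows $e_{j-m}$ when it reads $c_{j-1}$, so it need only keep three symbols of that content. It may check (6) for all $j>m$, since the condition holds automatically for $j>Rg$. Flags take care of universality and of the first and last contents. As $m$ is fixed, the automaton can be constructed in polynomial time.

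By (5), any two headers $2m$ blocks apart determine $d$, and every protocol contains such a pair. So the languages are disjoint and have no $(2mB+1)$-tie. In particular, the width is finite.

*Claim A. If the machine accepts, there is a $2mB$-tie.*

Let $T_d$ consist of the words of $L_d$ that have no fault and whose contents are all winning. This set is non-empty. Follow winning successors to $c_{\rm acc}$, choose the counters according to (5), and choose the bit $2m$ blocks before each move according to (7). The latter bit never belongs to a move. All protocols are longer than $2mB$.

Let $u$ be a factor of length $2mB$ of some $w\in T_d$. It contains exactly $2m$ headers, say those of blocks $a,\dots,a+2m-1$. We construct a word of $T_{1-d}$ containing $u$. Keep these $2m$ headers. Also keep all contents of $w$, and all bits of its moves, up to block $a+2m-1$.

Continue without faults. At a later move $i$, condition (7) may prescribe $b_i$ because the header of block $i-2m$ lies in $u$. This happens only at a universal configuration, both of whose successors are winning, so we use the prescribed bit. Otherwise we choose a bit leading to a winning successor. Every path halts, so we reach $c_{\rm acc}$ and can finish the protocol.

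In every instance of (7) not yet dealt with, the earlier bit lies outside $u$ and does not belong to a move. Choose it as required for side $1-d$, and choose any remaining bits arbitrarily. Extend the $2m$ given counters in both directions by (5) for side $1-d$. Condition (6) holds because there is no fault. This proves Claim A.

*Claim B. If there is an $(m+2)B$-tie, the machine accepts.*

Let $(T_0,T_1)$ be such a tie. Let $\varphi$ be a word of two blocks that occurs in the tie, and suppose that each of its occurrences is at blocks $j-1,j$ with $j$ inner. Occurrences are always aligned with blocks, since headers do not belong to $\Gamma$.

Blocks $j-m,\dots,j$ form a factor of length at most $(m+2)B$, which therefore occurs on both sides of the tie. Hence the set $E^-$ of counters $e_{j-m}$ at occurrences of $\varphi$ is the same in $T_0$ as in $T_1$. Using blocks $j-1,\dots,j+m$, the same holds for the set $E^+$ of counters $e_{j+m}$.

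By (5), side 0 gives $E^+=E^-$ and side 1 gives $E^+=E^-+1$. These sets are non-empty, so
$$E^-=E^+=\mathbb Z_s.\tag{8}$$

Suppose a word of the tie has a fault at $j$, and let $\varphi$ consist of blocks $j-1,j$. The second header records both the bit and whether the block is a move. So every occurrence of $\varphi$ is a fault, and is at an inner index. By (8), some occurrence has $e_{j-m}$ equal to a position where $c_j$ and $\hat c_j$ differ. This contradicts (6). Thus the tie has no faults.

Let $G$ be the set of contents occurring in the tie. They are reachable configurations, and $c_{\rm in}\in G$. Every protocol ends in $c_{\rm acc}$. Hence $c_{\rm acc}$ is the only halting configuration in $G$, and every other member of $G$ has a successor in $G$.

Let $c\in G$ be universal. It is the content of a block $j$ that lies $m$ blocks before a move. Let $\varphi$ consist of blocks $j-1,j$. Every occurrence of $\varphi$ is at an inner index and is subject to (7). The argument for (8), applied to bits, shows that both values of $b_{j+m}$ occur. As there are no faults, both successors of $c$ lie in $G$.

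By induction on the length of the longest computation from a configuration, every member of $G$ is winning. In particular $c_{\rm in}$ is winning, which proves Claim B.

*Two letters.* Let $a_1,\dots,a_q$ be the letters used so far. Encode them by
$$h(a_i)=11\,0^i\,1\,0^{q+1-i},$$
so that all code words have length $\ell=q+4$. The languages $h(L_d)$ have deterministic automata of polynomial size.

The factor $11$ occurs only at the beginning of a code word. Hence $h(u)\preceq h(z)$ if and only if $u\preceq z$, and encoding a consistent list gives a consistent list whose width is $\ell$ times as large. Also, an interval of length $(k-1)\ell+1$ meets exactly $k$ code words, so the image of a $k$-tie is a $((k-1)\ell+1)$-tie.

Lemma 1 and the two claims now give
$$\begin{aligned}
\text{acceptance}&\ \Longrightarrow\ (2m-1)B\ell<\operatorname{wd}(h(L_0),h(L_1))<\infty,\\
\text{rejection}&\ \Longrightarrow\ \operatorname{wd}(h(L_0),h(L_1))\le(m+2)B\ell .
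\end{aligned}$$
By the choice of $m$, a $\rho$-approximation distinguishes the two cases.

Since EXPTIME is closed under complement, the exact decision problem is EXPTIME-hard as well. It belongs to EXPTIME: by Theorem 1 we may replace $k$ by $\min(k,K_n)$, and then apply Lemmas 1 and 2 with $C=A^k$. ∎

## 4 Conclusions

For regular sets of cases, the existence of a consistent containment decision list is decidable in polynomial time, and cases of cubic length always suffice. The length actually needed can be estimated in polynomial time within every factor above 2. By the time hierarchy theorem, no polynomial-time algorithm achieves a fixed factor below 2.

Lemma 4 gives one precise meaning to the suggestion in [Jan93] that some cases are more typical than others. A polynomial set of prototypes exposes every obstacle to consistency, at the price of a factor slightly above 2 in length. Theorem 5 shows that no efficiently computable choice of prototypes can bring this factor below 2.

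Several questions remain. The factor exactly 2 is not settled here. Our polynomials have very large degree, and our algorithms compute widths without writing down the lists, which may be much longer than the automata. Finally, Theorem 5 concerns pairs of languages. We do not know whether its threshold persists when $L_0$ is the complement of $L_1$.

## References

[BP91] Danièle Beauquier and Jean-Éric Pin. Languages and scanners. *Theoretical Computer Science*, 84:3–21, 1991.

[CKS81] Ashok K. Chandra, Dexter C. Kozen, and Larry J. Stockmeyer. Alternation. *Journal of the ACM*, 28:114–133, 1981.

[CMM13] Wojciech Czerwiński, Wim Martens, and Tomáš Masopust. Efficient separability of regular languages by subsequences and suffixes. In *Proc. ICALP 2013*. Springer, 2013.

[EIM02] Thomas Eiter, Toshihide Ibaraki, and Kazuhisa Makino. Decision lists and related Boolean functions. *Theoretical Computer Science*, 270:493–524, 2002.

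[Jan93] Klaus P. Jantke. Types of incremental learning. In *AAAI Spring Symposium on Training Issues in Incremental Learning*, 1993.

[KM91] Sam Kim and Robert McNaughton. Computing the order of a locally testable automaton. In *Proc. FSTTCS 1991*, LNCS 560. Springer, 1991.

[PRZ13] Thomas Place, Lorijn van Rooijen, and Marc Zeitoun. Separating regular languages by piecewise testable and unambiguous languages. In *Proc. MFCS 2013*. Springer, 2013.

[PRZ14] Thomas Place, Lorijn van Rooijen, and Marc Zeitoun. On separation by locally testable and locally threshold testable languages. *Logical Methods in Computer Science*, 10(3), 2014. arXiv:1308.0181.

[Riv87] Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.
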